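\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}

\title{Markov Bases for Two-way Change Point Models\\ with Non-nested Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-way change point model is known to have a Markov basis of degree two when its change points are nested. We drop this assumption and classify the models by the number of internal change points, those having other change points in all four quadrants. For change points in general position, moves of degree two suffice if and only if no point is internal. With one internal point the Markov degree is exactly four. With two the toric ring is still normal, but the Markov degree is unbounded, and its worst case is linear in the number of change points.
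\end{abstract}

\section{Introduction}
\label{sec:intro}

A conditional test of a log-linear model compares the observed contingency table with the other tables having the same sufficient statistic. Diaconis and Sturmfels \cite{DS} showed how to walk among these tables using a Markov basis, that is, a set of binomial generators of the toric ideal of the model. It is therefore useful to know which models have Markov bases of low degree.

The two-way change point model of Hirotsu \cite{Hirotsu} is a model for ordered categories in which all local odds ratios equal one except at a change point. Ogawa and Takemura \cite{OT} allowed any number of change points, provided that the rectangles they cut off are nested. They proved that the moves of degree two (basic moves) form a Markov basis and a Gr\"obner basis. However, nothing forces the places where two ordered variables interact to be nested.

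In this paper we ask what nesting is needed for, and how quickly the Markov basis deteriorates without it. Call a change point \emph{internal} if each of the four open quadrants around it contains another change point. Nested models have no internal point. For $N$ change points, no two on a common horizontal or vertical line, in a table of any size, we obtain the following answer.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
internal points & Markov basis & toric ring\\ \hline
0 & basic moves & normal and Koszul\\
1 & degree exactly $4$ & normal, not Koszul\\
2 & degree at most $3N+1$; $N/2+1$ can be needed & normal, not Koszul\\ \hline
\end{tabular}
\end{center}
For such points basic moves never suffice once an internal point is present. The upper bounds and the normality also hold when change points share lines.

Section \ref{sec:prelim} fixes notation and reviews earlier work. In Section \ref{sec:reduction} we absorb the non-internal change points into the shape of an incomplete table. Sections \ref{sec:zero}, \ref{sec:one} and \ref{sec:two} treat zero, one and two internal points. Section \ref{sec:sampling} derives a polynomial-time sampler for the conditional test, and Section \ref{sec:remarks} lists what remains open.

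\section{Two-way change point problem}
\label{sec:prelim}

In this section we collect the facts that we use and define the models.

\subsection{Preliminaries}

Tables have nonnegative integer entries unless we say otherwise. For a configuration $A$, a \emph{fiber} is the set of tables $x$ with a given value of $Ax$. A \emph{move} is an integer array $z$ with $Az=0$, and its degree is $\|z\|_1/2$. A \emph{Markov basis} is a set of moves that connects every fiber. The \emph{Markov degree} is the least $d$ for which the moves of degree at most $d$ form a Markov basis. A move is \emph{indispensable} if its positive and negative parts form a whole fiber. Every Markov basis contains such a move, up to sign.

An incomplete table is a table on the edges of a bipartite graph, whose vertices we call rows and columns. Its \emph{margin} at a vertex is the sum over the incident edges. Every cycle, with alternating signs, is a move preserving all margins. We use three known results.

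\begin{itemize}
\item[(F1)] (Ohsugi and Hibi \cite{OH}.) If every cycle of length at least six in a bipartite graph has a chord, then the $4$-cycles form a Gr\"obner basis for some term order. That is, every table that is not the least one with its margins can be lowered by a $4$-cycle move. In particular these moves connect all tables with given margins.

\item[(F2)] (Gale \cite{Gale}.) Let real numbers $b_w$ be given at the vertices of a bipartite graph. Call a vertex set $W$ \emph{closed} if it contains all neighbors of its columns, and put
\[
 \delta(W)=\sum_{\text{rows } w\in W}b_w-\sum_{\text{columns } w\in W}b_w .
\]
A nonnegative real table with margins $b$ exists if and only if $\delta(W)\ge0$ for every closed $W$, with equality for the whole vertex set. If $b$ is integral, the table can be chosen integral.

\item[(F3)] (\cite[Theorem 13.14]{St}.) If the toric ring of a homogeneous configuration $A$ is normal, the Markov degree is at most the rank of $A$.
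\end{itemize}

\subsection{Change point models and previous results}

Place the cell $(i,j)$ of an $R\times C$ table at the point $(i,j)$ of the plane, with $i$ increasing to the south and $j$ to the east. A \emph{change point} is a point $p=(r_p,c_p)\in(\Z+\frac12)^2$ with $1<r_p<R$ and $1<c_p<C$. Put $S_p=\{(i,j)\mid i<r_p,\ j<c_p\}$. A set $P$ of $N$ change points defines the model
\[
 \log \pi_{ij}=\mu+\alpha_i+\beta_j+\sum_{p\in P}\gamma_p I_{S_p}(i,j).
\]
Write $x(S)$ for the sum of $x$ over $S$. The sufficient statistic $A_Px$ consists of the row sums, the column sums and the $x(S_p)$. It determines the sums over all four quadrants at each $p\in P$.

A basic move has entries $\pm1$ at the corners of a rectangle. It changes $x(S_p)$ exactly when the rectangle encloses $p$. Let $\cB_P$ be the set of basic moves enclosing no point of $P$. These are the moves of degree two for $A_P$, and they are indispensable.

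\begin{definition}
A point $p\in P$ is \emph{internal} if each of the four open quadrants at $p$ contains a point of $P$, and \emph{external} otherwise. The set $P$ is \emph{in general position} if the $r_p$ are distinct and the $c_p$ are distinct.
\end{definition}

A set in general position is, up to spacing, the diagram of a permutation. The term internal is borrowed from the study of permutations \cite{BDS}, and permutations without internal points are called \emph{square} \cite{MS}.

Hara, Takemura and Yoshida \cite{HTY} decided when basic moves suffice for a single subtable sum. After a reordering of rows and columns, the change point models of \cite{OT} are those in which $P$ is a chain in the coordinatewise order. Aoki and Hibi \cite{AH} treated one change point in a ladder-shaped table.

The binomials of $\cB_P$ are also the inner $2$-minors, in the sense of Qureshi \cite{Q}, of a rectangle with the unit squares centered at $P$ removed. They generate a prime ideal exactly when $\cB_P$ is a Markov basis. Primality is known, for instance, for polyominoes without holes \cite{QSS}, rectangles with one convex hole \cite{HQ} and grid polyominoes \cite{MRR1}. The Gr\"obner basis criteria of \cite{MRR2,WG} allow many holes, but for $P$ in general position they apply only to monotone permutations.

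\section{Reduction to an incomplete table}
\label{sec:reduction}

In this section we replace each external change point by one additional row and one additional column. For each external $p$ let $d_p=(\sigma_p,\tau_p)$ be the first element of $\{\pm1\}^2$, in some fixed order, for which
\[
 U_p=\{(s,t)\mid \sigma_p(s-r_p)>0,\ \tau_p(t-c_p)>0\}
\]
contains no point of $P$. We call $d_p$ the \emph{direction} of $p$.

\begin{lemma}\label{lem:ties}
Every change point model is obtained, by deleting rows and columns, from a model in general position with the same numbers of change points and of internal points.
\end{lemma}

\begin{proof}
Put $\sigma_p=\tau_p=0$ for internal $p$. With $M=R+C$ and a small $\varepsilon>0$, move each $p$ to
\[
 p'=p+\varepsilon\bigl(\sigma_p(M-\tau_pc_p),\ \tau_p(M-\sigma_pr_p)\bigr).
\]
Let $p$ be external and $q\ne p$. We claim that $q'$ is outside the closed quadrant at $p'$ with direction $d_p$. This is clear unless $q$ is on the boundary of $U_p$, say $r_q=r_p$ and $\tau_p(c_q-c_p)>0$. If $\sigma_q\ne\sigma_p$, then $\sigma_p(r_{q'}-r_{p'})<0$. If $\sigma_q=\sigma_p$, then $\tau_q=\tau_p$. Indeed, otherwise both directions $(\sigma_p,\pm1)$ would be available at both points, and the later of the two could not have been chosen. Hence $\sigma_p(r_{q'}-r_{p'})=-\varepsilon\tau_p(c_q-c_p)<0$, which proves the claim.

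A further small perturbation makes all coordinates distinct, while external points stay external and internal points stay internal. Now insert new rows and columns to separate the points.
\end{proof}

The fibers of the original model are the fibers of the new one with zero sums in the inserted rows and columns. A basic move between two tables with these zero sums uses only original cells. So in proving upper bounds and normality we may assume that $P$ is in general position, and we do so in the rest of this section.

Write $P=P_0\sqcup P_1$, where all points of $P_0$ are external. If $p,q\in P_0$ have different directions, the closures of $U_p$ and $U_q$ are disjoint, since otherwise $q\in U_p$ or $p\in U_q$. For $p\in P_0$ define the \emph{obstacle}
\[
 O_p=\{p+\lambda d_p\mid 0\le\lambda\le\tfrac13\}\ \cup\ \bigl(\overline{U_p}+\tfrac13d_p\bigr),
\]
a closed quadrant with a short diagonal spike. Let $\Omega$ be the complement of the obstacles in the plane. Each obstacle is connected and unbounded, so
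\begin{equation}\label{eq:sc}
 \text{every simple closed polygon in $\Omega$ has its interior in $\Omega$.}
\end{equation}
A \emph{segment} is a connected component of the intersection of $\Omega$ with a horizontal or vertical line. Such a line contains exactly one segment if its distance from $P_0$ exceeds $1/3$. This applies to lines through cells and to lines through points of $P_1$.

We define a bipartite graph $G$. Its rows are the segments on the $R$ rows of the table and, for each $p\in P_0$, the horizontal segment $h_p$ leaving the point $p^*=p+\frac14d_p$ in the direction $\tau_p$. Its columns are the segments on the $C$ columns of the table and the vertical segments $v_p$ leaving $p^*$ in the direction $\sigma_p$. Its edges are the points where these segments cross. Since $p^*\notin\Omega$, the vertices $h_p$ and $v_p$ are not adjacent.

Explicitly, row $i$ meets column $j$ if and only if $(i,j)$ lies in no $U_p$, $p\in P_0$. Let $p_n=(r_n,c_n)$, $1\le n\le l$, be the points of $P_0$ with direction northwest. Number them so that $r_n$ increases and $c_n$ decreases, and put $r_0=c_{l+1}=0$. Then $v_{p_n}$ meets the rows $i$ with $r_{n-1}<i<r_n$, and $h_{p_{n-1}}$ if $n>1$. Likewise $h_{p_n}$ meets the columns $j$ with $c_{n+1}<j<c_n$, and $v_{p_{n+1}}$ if $n<l$. They meet nothing else. The other three directions are symmetric. We call the set of cells covered by the quadrants $U_p$ of one direction a \emph{staircase}.

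Define a linear map $\varphi$ from $R\times C$ tables to tables on $G$. A cell outside the staircases is sent to itself. A cell $(i,j)$ that lies in $U_{p_n}$ exactly for $a\le n\le a'$ is sent to the sum of the edges
\begin{equation}\label{eq:path}
 i\,v_{p_a},\quad h_{p_a}v_{p_{a+1}},\quad\ldots,\quad h_{p_{a'-1}}v_{p_{a'}},\quad h_{p_{a'}}j ,
\end{equation}
and similarly in the other staircases. We shall lift moves along $\varphi$; see \cite{RS} for this strategy in general.

\begin{lemma}\label{lem:phi}
The map $\varphi$ has the following properties.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item The margins of $\varphi(x)$ are $x_{i+}$ at row $i$, $x_{+j}$ at column $j$, and $x(U_p)$ at both $h_p$ and $v_p$. For $o\in P_1$, the sum of $\varphi(x)$ northwest of $o$ is $x(S_o)+\sum_p x(U_p)$, where $p$ runs over the points of $P_0$ northwest of $o$.
\item Every table on $G$ whose margins at $h_p$ and $v_p$ agree for all $p$ is $\varphi(x)$ for some table $x$.
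\item If a $4$-cycle move takes $\varphi(x)$ to a table $y$, then a basic move takes $x$ to a table $x'$ with $\varphi(x')=y$.
\item $\varphi(x)=\varphi(x')$ if and only if $x$ and $x'$ agree outside the staircases and have the same row and column sums within each staircase.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The margins are read off from \eqref{eq:path}. For the second statement it suffices to consider one cell of a staircase. The points
\[
 (i,j),\ \ iv_{p_a},\ \ p_a^*,\ \ h_{p_a}v_{p_{a+1}},\ \ \ldots,\ \ p_{a'}^*,\ \ h_{p_{a'}}j
\]
are the successive corners of a rectilinear polygon. It bounds a region inside $\bigcup_n U_{p_n}$, which does not contain $o$. Hence the alternating count of its corners northwest of $o$ is zero, and this is the assertion.

(ii) Direct each edge from its row to its column and identify $v_p$ with $h_p$. The table becomes a flow in an acyclic network, so it is a sum of paths from table rows to table columns. These paths are exactly the images of cells.

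(iii) The move removes two units from $\varphi(x)$. So it can be applied to $\varphi(x_0)$ for some table $x_0\le x$ of total at most two. By (ii) the result is $\varphi(x_1)$ for a table $x_1\ne x_0$ with the same row and column sums. Then $x_1-x_0$ is the required basic move.

(iv) The values on the first and last edges in \eqref{eq:path} are the row and column sums within the staircase. They determine the values on the middle edges, because the margins at $h_p$ and $v_p$ agree.
\end{proof}

The next lemma adapts the chordality of polyominoes without holes, due to Qureshi, Shibuta and Shikama \cite{QSS}. For $o\in P_1$ let $\omega$ be the vertical segment through $o$. The rows of $G$ meeting $\omega$ are called \emph{$\omega$-rows}, and we number them $1,\dots,m$ from north to south. The \emph{west side} of $G$ is the subgraph induced by the segments having points west of the line of $\omega$. The \emph{east side} is defined likewise.

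\begin{lemma}\label{lem:chord}
The graph $G$ has the following properties.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Every cycle of length at least six has a chord.
\item A chordless path joining two $\omega$-rows within one side has length two.
\item If $W$ is a connected vertex set within one side, then every $\omega$-row lying between two $\omega$-rows of $W$ is adjacent to a column of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) with $\omega$ allowed as a further column. A chordless cycle of length at least six traces a simple rectilinear polygon, which has a reflex corner. Prolong the horizontal side at this corner through the interior until it meets the polygon again. By \eqref{eq:sc} we stay on the same segment. Distinct vertices lie on distinct lines, so we reach a vertical side at a point that is not a corner. This point is a chord.

In (ii), a piece of the path between two successive $\omega$-rows forms a chordless cycle with $\omega$, so it has length two. A longer path would therefore contain $h,v,h',v',h''$ with three $\omega$-rows. Say $v'$ is nearer to $\omega$ than $v$. The rectangle bounded by $\omega,h,v,h'$ lies in $\Omega$ by \eqref{eq:sc}. Hence $v'$ meets $h$, which gives a chord.

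For (iii), apply (ii) to a shortest path in $W$ between the two rows. It gives a column of $W$ meeting both. By \eqref{eq:sc} this column meets every $\omega$-row between them.
\end{proof}

\section{Markov bases for models without internal points}
\label{sec:zero}

Our first result contains Theorems 1 and 2 of \cite{OT} and determines how far they extend.

\begin{theorem}\label{th:zero}
Let $P$ be a set of change points.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $P$ has no internal point, then $\cB_P$ is a Gr\"obner basis for some term order. Hence it is the unique minimal Markov basis, and the toric ring is normal and Koszul.
\item If $P$ is in general position and has an internal point, then there is an indispensable move of degree four.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Assume general position and take $P_0=P$. By Lemma \ref{lem:chord}(i), (F1) gives a term order $\prec_G$ for $G$. The rows of a staircase are nested, so (F1) also applies to the disjoint union of the four staircases and of one isolated edge for each remaining cell. Let $\prec_0$ be the resulting term order on $R\times C$ tables. Define a term order by
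\[
 x\prec x' \iff \varphi(x)\prec_G\varphi(x'),\ \text{ or }\ \varphi(x)=\varphi(x')\text{ and }x\prec_0x'.
\]

Let $x$ be different from the least element $x^*$ of its fiber. If $\varphi(x)\ne\varphi(x^*)$, then a $4$-cycle move lowers $\varphi(x)$, and Lemma \ref{lem:phi}(iii) gives a basic move lowering $x$. If $\varphi(x)=\varphi(x^*)$, then by Lemma \ref{lem:phi}(iv) a basic move within a staircase lowers $x$. In both cases the margins of $\varphi(x)$ are preserved, so the move is in $\cB_P$. Thus $\cB_P$ is a Gr\"obner basis. Its initial terms are square-free and quadratic, which implies normality and the Koszul property.

(ii) Let $o$ be internal. On the rows $1,\ r_o-\frac12,\ r_o+\frac12,\ R$ and the columns $1,\ c_o-\frac12,\ c_o+\frac12,\ C$ consider
\[
 \begin{matrix}
 0&+1&-1&0\\ -1&0&0&+1\\ +1&0&0&-1\\ 0&-1&+1&0
 \end{matrix}
\]
Every change point other than $o$ cuts off a single corner of this $4\times4$ table, and every corner is cut off by some change point. So the fiber of the positive part consists of the $4\times4$ permutation matrices with zero corners and with one entry in the northwest $2\times2$ block. There are two of these, namely the positive and the negative part.
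\end{proof}

The move in (ii) is of the kind attached to a zig-zag walk in \cite{MRR1}. With the enumeration of square permutations in \cite[Theorem 5.1]{MS} we obtain the following corollary.

\begin{corollary}
For $P$ in general position the following are equivalent: $\cB_P$ is a Markov basis; the toric ideal has a quadratic Gr\"obner basis; the toric ring is Koszul; the permutation of $P$ is square. For $N\ge3$ this happens for exactly
\[
 2(N+2)4^{N-3}-4(2N-5)\binom{2N-6}{N-3}
\]
of the $N!$ permutations.
\end{corollary}

\section{Markov bases for models with one internal point}
\label{sec:one}

In this section we show that one internal point costs only pairs of basic moves.

\begin{theorem}\label{th:one}
Suppose that $o$ is the only internal point of $P$. Let $\cC$ be the set of basic moves that increase $x(S_o)$ and enclose no other change point. Then
\[
 \cB_P\ \cup\ \{z-z'\mid z,z'\in\cC,\ z\neq z'\}
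\]
is a Markov basis. The Markov degree is at most four, and it equals four if $P$ is in general position.
\end{theorem}

The proof rests on two lemmas. Assume general position, take $P_1=\{o\}$ and fix a nonempty fiber. It determines margins $b$ on $G$. For a table $y$ with these margins, let $u_t(y)$ be its sum over the western part of the $t$-th $\omega$-row. Let $L\subset\Z^m$ be the set of all vectors $u(y)$. If $e$ of the $\omega$-rows lie north of $o$, then by Lemma \ref{lem:phi}(i) the constraint on $x(S_o)$ prescribes $u([1,e])$. Let $L_0\subseteq L$ consist of the vectors with the prescribed value.

Apply (F2) to the west side, with margins $u$ at the $\omega$-rows, and to the east side, with margins $b-u$ there. For each $I\subseteq[1,m]$ keep the strongest inequality coming from a closed set whose set of $\omega$-rows is $I$. This gives
\begin{equation}\label{eq:L}
 L=\{u\in\Z^m\mid g(I)\le u(I)\le f(I)\text{ for all }I\},
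\end{equation}
with integer-valued $g,f$ and $g([1,m])=f([1,m])$. Unions and intersections of closed sets are closed, and $\delta$ is additive. Hence $g$ is supermodular and $f$ is submodular. In particular, for $u\in L$ the sets with $u(I)=g(I)$ are closed under union, and so are those with $u(I)=f(I)$. A closed set is a disjoint union of connected closed sets, so by Lemma \ref{lem:chord}(iii) \emph{it suffices to impose \eqref{eq:L} on intervals $I$}.

Call $J$ \emph{fixed} if $g(J)=f(J)$. For a fixed $J$ and $u,u'\in L$, let $[u|u']$ be the vector equal to $u$ on $J$ and to $u'$ off $J$. It lies in $L$. Indeed, its sum over $I$ is
\[
 u(I\cap J)+u'(I\cup J)-g(J)\ \ge\ g(I\cap J)+g(I\cup J)-g(J)\ \ge\ g(I),
\]
and the upper bound is symmetric.

Call $u,u'\in L_0$ \emph{adjacent} if $\|u-u'\|_1=2$, or if for some fixed $J$ the difference has norm two on $J$ and norm two off $J$. The first step of the next proof is a standard argument for L-convex sets \cite{Murota}.

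\begin{lemma}\label{lem:conn}
$L_0$ is connected under adjacency.
\end{lemma}

\begin{proof}
For distinct $u,u'\in L_0$ put $D(t)=(u'-u)([1,t])$ for $0\le t\le m$. Then $D(0)=D(e)=D(m)=0$. We use induction on the size of the smallest interval containing the support of $D$, and then on $\|D\|_1$. We may assume that $\max D>0$.

For $s<t$ draw an arc $s\to t$ if $u((s,t])=g((s,t])$, and an arc $t\to s$ if $u((s,t])=f((s,t])$. Since $u'\in L$, the function $D$ does not decrease along arcs. So the set where $D$ is maximal contains a strongly connected set $K$ that no arc leaves. Raise the partial sums $u([1,t])$, $t\in K$, by one. No interval constraint is violated and $0,e,m\notin K$, so the new vector is in $L_0$. Unless it equals $u'$, induction connects it to both $u$ and $u'$. Hence we may assume that $D$ is the indicator of $K$.

Let $t_1=\min K$ and $t_2=\max K$. If $t_1=t_2$, then $u$ and $u'$ are adjacent. Otherwise put $J=(t_1,t_2]$. A directed path in $K$ from $t_1$ to $t_2$ shows that $J$ is a union of intervals on which $u=g$. A path back shows that $J$ is a union of intervals on which $u=f$. Thus $J$ is fixed. The difference $u'-u$ has norm two off $J$. Moreover, two elements of $L_0$ that agree off $J$ are connected by induction, since their partial sums differ only strictly between $t_1$ and $t_2$.

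Put $\lambda(w)=w(J\cap[1,e])$. If $e<t_1$ or $e>t_2$, then $\lambda(u)=\lambda(u')$. So $[u|u']$ lies in $L_0$, is adjacent to $u$, and agrees with $u'$ off $J$, and we are done.

If $t_1<e<t_2$, then $\lambda(u')=\lambda(u)-1$. By (F1) for $G$ there is a sequence from $u$ to $u'$ in $L$ whose steps have norm two and sum zero. Each step changes $\lambda$ by at most one. So some consecutive terms $w,w'$ satisfy $\lambda(w)=\lambda(u)$ and $\lambda(w')=\lambda(u')$. As $J$ is fixed, $w'-w$ has norm two on $J$. Now $[w|u]$ and $[w'|u']$ are adjacent elements of $L_0$, and off $J$ they agree with $u$ and $u'$, respectively.
\end{proof}

\begin{lemma}\label{lem:lift}
If $u,u'\in L_0$ are adjacent, there are tables $y,y'$ with $u(y)=u$ and $u(y')=u'$ that are joined by at most two successive $4$-cycle moves.
\end{lemma}

\begin{proof}
Choose $y,y'$ over $u,u'$ with $\|y'-y\|_1$ minimal. On each side, $y'-y$ is a sum without cancellation of alternating cycles and $\|u'-u\|_1/2$ alternating paths. Each path joins an $\omega$-row where $u'>u$ to one where $u'<u$. There are no cycles, since a cycle could be added to $y$.

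Suppose a path has a chord. The subpath spanned by the chord has odd length at least three, so its end edges have the same sign. If the sign is negative, add the signed subpath to $y$, together with one unit on the chord. If it is positive, subtract the subpath from $y'$ and add one unit on the chord. This preserves the margins on that side and decreases $\|y'-y\|_1$, a contradiction. By Lemma \ref{lem:chord}(ii) all paths have length two.

If $\|u'-u\|_1=2$, the west path and the east path form a $4$-cycle. Otherwise let $J$ be the fixed set in the definition of adjacency. On each side there is a closed set $W$ whose set of $\omega$-rows is $J$, with $\delta(W)=0$ for both tables. Since $\delta(W)$ is the sum over the edges leaving $W$, both tables vanish on these edges. So on each side one path has both ends in $J$ and the other has both ends outside $J$. The four paths form two $4$-cycles. There is no cancellation, so they can be applied in succession.
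\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
Let $x,x'$ be in the fiber. By (F1) on each side, tables on $G$ with the same vector $u$ are connected by $4$-cycle moves preserving $u$. With Lemmas \ref{lem:conn} and \ref{lem:lift} we obtain a sequence of $4$-cycle moves from $\varphi(x)$ to $\varphi(x')$ in which each departure from $L_0$ is followed at once by a return. Lift it to basic moves by Lemma \ref{lem:phi}(iii). We reach a table with the same image as $x'$, and basic moves within the staircases lead from it to $x'$.

All these basic moves preserve the margins on $G$, so they enclose no point of $P_0$. Those enclosing $o$ come in consecutive pairs of opposite sign. This proves the first assertion. The lower bound on the degree is Theorem \ref{th:zero}(ii).
\end{proof}

\section{Markov bases for models with two internal points}
\label{sec:two}

Theorems \ref{th:zero} and \ref{th:one} might suggest that the Markov degree is bounded in terms of the number of internal points. This fails at the next step.

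\begin{theorem}\label{th:two}
The following statements hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For every even $n\ge2$ there is a set of $N=4n$ change points in general position, exactly two of them internal, having an indispensable move of degree $2n+1$.
\item Suppose that $P\neq\emptyset$ has at most two internal points. If $x$ is a nonnegative real table and $A_Px$ is integral, then the fiber of $A_Px$ is nonempty. In particular the toric ring is normal. The Markov degree is at most $3N+1$.
\end{enumerate}
\end{theorem}

\subsection{Indispensable moves of large degree}

\begin{proof}[Proof of Theorem \ref{th:two}(i)]
By Lemma \ref{lem:ties} we need not insist on general position. Index rows and columns by $-n,\dots,n$ and put
\[
 \psi(i,j)=n-|i|-|j|+\begin{cases}1,& ij>0,\\ 0,& ij\le0.\end{cases}
\]
Let $P$ consist of $\pm(\frac12,\frac12)$ and the $4n-2$ points
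\begin{align*}
 &\pm(\tfrac12-a,\ a'-\tfrac12), && a+a'=n+1,\quad a,a'\ge1,\\
 &\pm(a-\tfrac12,\ a'-\tfrac12), && a+a'=n+2,\quad a,a'\ge2.
\end{align*}
At each of these $4n-2$ points, the quadrant facing away from the origin contains no change point. These quadrants cover exactly the cells with $\psi<0$. The two points $\pm(\frac12,\frac12)$ are internal.

The function $\psi$ has two zeros in each row and in each column. The eastern zeros of rows $i$ and $1-i$ share a column, and so do the western zeros of rows $i$ and $-1-i$. Column $0$ holds the western zero of row $n$ and the eastern zero of row $-n$. Thus the zeros link the rows in two chains $0,1,-2,3,\ldots$ and $0,-1,2,-3,\ldots$, which column $0$ closes into a single cycle.

This cycle has two perfect matchings $x$ and $x'$. The first takes the eastern zero in even rows and the western zero in odd rows, and the second does the opposite. Both have sum $n/2$ on $\{i,j\ge1\}$ and on $\{i,j\le-1\}$, so they are in the same fiber.

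Any table $x''$ in this fiber vanishes where $\psi<0$. The sum $\sum\psi(i,j)x''_{ij}$ is a function of the sufficient statistic, so it is zero. Hence $x''$ is supported on the cycle and equals $x$ or $x'$. Therefore $x-x'$ is indispensable, and its degree is $2n+1$.
\end{proof}

\subsection{Normality and the upper bound}

\begin{proof}[Proof of Theorem \ref{th:two}(ii)]
Assume general position. The real table $y=\varphi(x)$ has integral margins $b$. If $N=1$, take $P_1=\emptyset$ and apply (F2) and Lemma \ref{lem:phi}(ii). Otherwise choose $P_1=\{o,o'\}$ containing all internal points. After a reflection, $o$ is northwest of $o'$.

Let $\omega$ be the vertical segment through $o$ and $\eta$ the horizontal segment through $o'$. Their lines cross at $q=(r_{o'},c_o)$ and cut the plane into four open \emph{quarters}. Number the columns of $G$ meeting $\eta$, the \emph{$\eta$-columns}, by $1,\dots,m'$ from west to east. Let $u_t$ be the sum of $y$ over the western part of the $t$-th $\omega$-row. Let $w_s$ be its sum over the southern part of the $s$-th $\eta$-column. The segments meeting a quarter induce a subgraph of $G$. Its margins are $u$ or $b-u$ at the $\omega$-rows, $w$ or $b-w$ at the $\eta$-columns, and $b$ elsewhere.

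\medskip\noindent\emph{Rounding.}
For indices $t_0,s_0$ to be chosen below put
\[
 \xi_t=u([1,t])-u([1,t_0]),\qquad \zeta_s=w([1,s])-w([1,s_0]).
\]
Replace $u_t$ by $\lfloor\xi_t\rfloor-\lfloor\xi_{t-1}\rfloor$ and $w_s$ by $\lfloor\zeta_s\rfloor-\lfloor\zeta_{s-1}\rfloor$. Call an affine function of $(u,w)$ with integer coefficients \emph{stable} if this changes its value by less than one. A stable function keeps its value if that value is an integer, and it stays nonnegative if it was nonnegative. Any difference of two of the numbers $\xi_t,\zeta_s$ is stable.

The totals of $u$ and of $w$ are integers. By Lemma \ref{lem:phi}(i), so are the sum of $u$ north of $o$ and the sum of $w$ west of $o'$. These four sums are therefore preserved. Hence it suffices to show that the conditions of (F2) survive in each quarter. The four integer tables then fit together, and Lemma \ref{lem:phi} gives an integer table with statistic $A_Px$.

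It is enough to prove that $\delta$ is stable on two kinds of sets: the connected components $\Gamma$ of a quarter, and the closed $W\subset\Gamma$ for which $W$ and $W'=\Gamma\setminus W$ are both nonempty and connected. Indeed, let $V\subseteq\Gamma$ be connected and closed, and let $V_1,V_2,\ldots$ be the components of $\Gamma\setminus V$. Then each $\Gamma\setminus V_k$ is of the second kind, and $\delta(V)=\sum_k\delta(\Gamma\setminus V_k)$ whenever $\delta(\Gamma)=0$.

For $W$ of the second kind let $I,I'$ be the sets of $\omega$-rows in $W,W'$, and $J,J'$ the sets of $\eta$-columns in $W,W'$. By Lemma \ref{lem:chord}(iii), $I$ is an interval. Since $W'$ contains all neighbors of its rows, the transposed statement shows that $J'$ is an interval.

In the given quarter let $v^*$ be the table column next to the vertical line, and $h^*$ the table row next to the horizontal line. No horizontal segment ends within distance $1/2$ of the vertical line, so $v^*$ meets every $\omega$-row. Likewise $h^*$ meets every $\eta$-column. So a component contains all or none of the $\omega$-rows of the quarter, and the same holds for the $\eta$-columns. Also
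\begin{equation}\label{eq:star}
 J\ne\emptyset\ \Rightarrow\ h^*\in W,\qquad I'\ne\emptyset\ \Rightarrow\ v^*\in W'.
\end{equation}

\medskip\noindent\emph{Case 1: $q\in\Omega$.}
Let $t_0$ be the number of $\omega$-rows north of $q$, and let $s_0=0$. In each quarter $h^*$ is the $\omega$-row nearest to $q$, and $v^*$ is the $\eta$-column nearest to $q$. Consider a vertex set whose $\omega$-rows form an interval containing $h^*$, and whose $\eta$-columns form an interval containing the one farthest from $q$. Up to an integer constant, its $\delta$ has the form
\[
 \zeta_s-\xi_t,\qquad \xi_t-\zeta_s+\zeta_{m'},\qquad \xi_t-\zeta_s,\qquad \zeta_s-\xi_t-\zeta_{m'}
\]
in the northwest, northeast, southwest and southeast quarter, respectively. This is stable, as $\zeta_{m'}$ is preserved.

The component containing $h^*$ and $v^*$ is such a set, and the other components have constant $\delta$. If $J$ and $I'$ are nonempty, then $W$ is such a set by \eqref{eq:star}. If $J=\emptyset$, then $\delta(W)$ is $\pm u(I)$ plus a constant. If $I'=\emptyset$, then $\delta(W)=\delta(\Gamma)-\delta(W')$, where $\delta(\Gamma)$ is preserved and $\delta(W')$ is $\pm w(J')$ plus a constant. So $\delta(W)$ is always stable.

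\medskip\noindent\emph{Case 2: $q\notin\Omega$.}
Since $o$ is due north of $q$ and $o'$ is due east, an obstacle containing $q$ has direction southwest. So $\omega$ lies north of $q$ and $\eta$ lies east of $q$. Each $\delta(\Gamma)$ now involves $u$ and $w$ only through their totals, and is preserved. If one of $I,I',J,J'$ is empty, then $\delta(W)$ involves only these totals and one interval sum, and is stable. So suppose that all four sets are nonempty. Then we are in the northeast quarter, and $h^*\in W$ and $v^*\in W'$.

Let $p$ be the northernmost point of $P_0$ with direction southwest and $c_p>c_o$. Then $r_o<r_p<r_{o'}$, and $\omega$ ends at height $r_p+\frac13$. The last two $\omega$-rows are the table row $i_0=r_p-\frac12$ and $h_p$. In this quarter the neighbors of $h_p$ are the table columns $j$ with $c_o<j<c_p$, and $\eta$ lies east of them.

If $h_p\in W$, then the connected set $W$ contains such a column $j$. The connected set $W'$ contains $v^*$, which is west of $j$, and an $\eta$-column, which is east of $j$. So some row of $W'$ meets column $j$, although $W$ is closed. Hence $h_p\notin W$.

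Thus $W$ contains an $\omega$-row at or north of row $i_0$, and also $h^*$, which is south of it. Being connected, $W$ contains row $i_0$ or a column meeting row $i_0$. Being closed, it contains row $i_0$ in either case. Therefore $I=(t,m-1]$ for some $t$.

Reflection in the southwest--northeast diagonal through $q$ exchanges rows with columns, $\omega$ with $\eta$, and the roles of $W$ and $W'$. So the same argument gives $J'=(1,s]$ for some $s$. Choose $t_0=m-1$ and $s_0=1$. Up to a constant and the total of $w$, we get $\delta(W)=-u(I)-w(J')=\xi_t-\zeta_s$, which is stable. This proves the first assertion of (ii), and with it normality.

\medskip\noindent\emph{The degree bound.}
Merge two consecutive rows that no change point separates. Tables in a fiber with the same merged table are connected by basic moves on these two rows. A move on the merged table lifts to a move of the same degree: remove the required units, and distribute the added units between the two rows so as to restore their sums. The same holds for columns. So we may assume that $R,C\le N+1$. Then $A_P$ has rank $R+C-1+N\le3N+1$, and (F3) applies.
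\end{proof}

\section{Sampling for the conditional test}
\label{sec:sampling}

A Markov basis gives a connected chain, but no bound on its running time. Without internal points, the reduction of Section \ref{sec:reduction} also provides a sampler with such a bound. This includes the nested models of \cite{OT}.

\begin{proposition}
Suppose that $P$ has no internal point. The distribution proportional to $1/\prod x_{ij}!$ on a fiber with sample size $n$ can be sampled within total variation distance $\varepsilon$ in time polynomial in $R$, $C$, $n$ and $\log(1/\varepsilon)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:ties} and take $P_0=P$. Replace each vertex of $G$ by as many copies as its margin. This gives a bipartite graph with at most $2n(N+1)$ vertices. Given a perfect matching, join the $k$-th copy of $v_p$ to the $k$-th copy of $h_p$. The matching falls into $n$ paths, each the image of a cell under $\varphi$, and so it defines a table $x$ in the fiber.

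To recover a matching from $x$, we pair the copies of table rows with the copies of table columns in accordance with $x$. Then for each $p$ we order the paths through $p$. Hence $x$ arises from
\[
 \frac{\prod_i x_{i+}!\,\prod_j x_{+j}!}{\prod_{i,j}x_{ij}!}\ \prod_{p\in P}x(U_p)!
\]
matchings. A uniform perfect matching therefore gives the required distribution. By \cite{JSV}, the perfect matchings of a bipartite graph can be sampled within distance $\varepsilon$ of uniform in time polynomial in its size and $\log(1/\varepsilon)$.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

We have shown that nesting can be replaced by the absence of internal points, and that in general position it cannot be weakened further. One internal point raises the Markov degree to four, and two make it unbounded.

General position is needed in Theorem \ref{th:zero}(ii). For example, if every position is a change point, all nonempty fibers are singletons. We do not know whether three internal points can destroy normality, or whether the Markov degree remains linear in $N$ for every fixed number of internal points.

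\end{document}
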